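# Worst-Case Damping Thresholds for Shifted Passivity and Global Stability of a Stand-Alone Synchronous Generator with Rotor Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monshizadeh, Monshizadeh, Ortega and van der Schaft gave a matrix inequality that certifies shifted passivity and global asymptotic stability of a sixth-order synchronous generator feeding a resistor. For textbook data it fails above 3% of rated speed, whatever the mechanical damping $d$. We study how far these two conclusions can be improved. For passivity at the field and shaft ports together, the speed limit imposed by the field winding is nearly necessary, for any storage function. With constant field voltage the limit disappears. Any generator with strictly convex magnetic energy and a balanced RL load is shifted passive at the shaft and globally asymptotically stable if $4d>\theta^2P$, where $P$ is the generated power and $\theta$ bounds the stator time constant. No condition on $d$, $\theta$, $P$ and the speed can lower this threshold. For the sixth-order model with $L_d/2\le L_q\le L_d$, we find the shaft passivity threshold of the worst rotor exactly above an explicit speed, and within a factor $3/2$ at all positive speeds. We also construct sixth-order generators, with $4d$ arbitrarily close to $\theta^2P$, whose only equilibrium is unstable.

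## 1. Introduction

A port-Hamiltonian (pH) system is passive when its energy is bounded from below. A machine in service, however, exchanges power with its surroundings at a nonzero rate. The useful property is then *shifted passivity*, that is, passivity in the deviations from the operating point. It holds when the Hamiltonian is convex and the system matrices are constant [2], and it forces monotonicity of the steady-state input-output relation [3]. Sufficient conditions for state-dependent matrices were obtained in [1], using the shifted Hamiltonian as storage function. Their conservatism was left there as a topic for further work.

The principal application in [1] is the pH model [4] of a salient-pole generator with a field winding and two damper windings, loaded by a resistor. The result is a $6\times6$ matrix inequality; see also [6]. One of its principal minors requires

$$
\bar\omega^2M_f^2\le 4rR_f. \tag{1}
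$$

Here $\bar\omega$ is the speed, $M_f$ the stator-field mutual inductance, $R_f$ the field resistance, and $r$ the sum of the stator and load resistances. Field resistances are small, so (1) excludes normal operation, and mechanical damping does not help.

Simpler conditions are known for simpler models. For a round rotor with constant field current and no dampers, Caliskan and Tabuada [5] obtained a condition of the form $4rd>L^2\|\bar I_s\|^2$, with $L$ the stator inductance and $\bar I_s$ the stator current. The same form appears in [7] for passivity at the electrical terminals, and it is relaxed in [8] by a search over quadratic storage functions. The network results of [9] and the infinite-bus results of [10] omit the field and damper dynamics. We know of no earlier result that extends the condition of [5] to arbitrary rotor windings, or that gives matching lower bounds for such machines.

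Our first contribution is this extension, which also allows saliency and saturation, together with a proof that its threshold is optimal over that class (Propositions 3 and 7). Our second is a set of lower bounds for the model of [1], valid for all storage functions. Let $L_d\ge L_q$ be the synchronous inductances and $\Phi$ the excitation flux, and put $\xi=\bar\omega L_d/r$.

- Shifted passivity at both ports, which is the property studied in [1], requires (1) up to the factor $1+\xi^2/4$ (Proposition 8).
- If $L_q\ge L_d/2$, our damping condition is necessary up to the same factor for every individual machine, both for shaft passivity and for global stability (Proposition 9).
- If $\xi^2\ge5|L_d/L_q-2|$, the shaft passivity threshold of the worst rotor has a closed form (Proposition 10).
- If $L_q\ge L_d/2$, shaft passivity holds for all rotors and all speeds if and only if $4rd\ge\Phi^2$ (Corollary 11).
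- A damper winding can destabilize a generator whose steady-state torque, damping included, increases strictly with speed (Proposition 12).

Our storage functions follow the energy-Casimir method [11], with flux terms weighted by inverse resistances, a device familiar in the control of electrical machines [12]. The main lower bound exploits the classical principle that a winding of small resistance holds its flux linkage constant [13].

Section 2 sets up the problem and Section 3 treats general machines. Section 4 is devoted to the sixth-order model. Section 5 contains two examples, and Section 6 concludes.

**Notation.** A bar denotes a steady-state value and a tilde the deviation from it, so $\tilde x=x-\bar x$. A scalar in place of a square matrix stands for that multiple of the identity. Norms are Euclidean. We write GAS for globally asymptotically stable.

## 2. Problem Formulation

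In the rotor frame, the generator and its load are described by

$$
\begin{aligned}
\dot\psi_s&=\omega\mathcal J\psi_s-R_sI_s,\\
\dot\psi_r&=-R_rI_r+v,\\
\dot p&=-T-d\omega+\tau,\qquad T:=I_s^\top\mathcal J\psi_s .
\end{aligned}\tag{2}
$$

The state $x$ consists of the stator-side fluxes $\psi_s\in\mathbb R^{2N}$, the rotor fluxes $\psi_r\in\mathbb R^\ell$ and the angular momentum $p$. The inputs are the rotor voltages $v$ and the torque $\tau$. The Hamiltonian and the co-energy variables are

$$
H=W(\psi_s,\psi_r)+\frac{p^2}{2m},\qquad (I_s,I_r,\omega)=\nabla H,
$$

where the magnetic energy $W$ is $C^2$. The matrix $\mathcal J$ is block diagonal with $N$ blocks $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The matrices $R_s$ and $R_r$ are symmetric and positive definite, $R_s$ commutes with $\mathcal J$, and $m,d>0$.

This is a pH system whose interconnection matrix is linear in $\psi_s$. The case $N=1$, $R_s=r$ describes a series RL load, with the load inductance included in $W$. Larger $N$ describes a balanced RL network in mesh coordinates. A nonquadratic $W$ accounts for saturation.

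Fix a steady state, that is, a solution of

$$
R_s\bar I_s=\bar\omega\mathcal J\bar\psi_s,\qquad R_r\bar I_r=\bar v,\qquad \bar\tau=d\bar\omega+\bar T. \tag{3}
$$

The generated power is $P:=\bar I_s^\top R_s\bar I_s=\bar\omega\bar T$. When $d$ is varied, we keep $\bar x$ and $\bar v$ fixed and adjust $\bar\tau$.

**Definition 1.** The system (2) is *shifted passive at the shaft* if there is a $C^1$ function $\mathcal V\ge0$ such that, with $v=\bar v$,

$$
\dot{\mathcal V}\le\tilde\tau\,\tilde\omega\qquad\text{for all }(x,\tau).
$$

We ask how much damping is needed for this property, and for $\bar x$ to be GAS under the constant input $(\bar v,\bar\tau)$.

**Remark 2.** As in [1], the storage function need not be quadratic or convex, and it need not vanish at $\bar x$. Our negative results therefore apply to every method of constructing one.

## 3. Main Results

We first give a sufficient condition and then show that its threshold cannot be lowered.

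### 3.1. A condition independent of the rotor

**Assumption 1.** The function $W$ is strictly convex, and $W-\frac1{2\theta}\psi_s^\top R_s^{-1}\psi_s$ is convex for some $\theta>0$.

Suppose that $R_s=r$ and $\nabla^2W>0$. By a Schur complement, the assumption then says that the stator block of the incremental inductance matrix $(\nabla^2W)^{-1}$ is at most $\theta r$. Thus $\theta$ bounds the stator time constant.

**Proposition 3.** *Let Assumption 1 hold. If*

$$
4d\ge\theta^2P, \tag{4}
$$

*then (2) is shifted passive at the shaft. If the inequality is strict, then $\bar x$ is GAS.*

**Proof.** Replacing $(\psi_s,I_s)$ by $(R_s^{-1/2}\psi_s,R_s^{1/2}I_s)$, we may assume that $R_s=1$. Then $\bar I_s=\bar\omega\mathcal J\bar\psi_s$ and $P=\bar\omega^2\|\bar\psi_s\|^2$. Subtracting (3) from (2) gives

$$
\dot{\tilde\psi}_s=\omega\mathcal J\tilde\psi_s+\tilde\omega\mathcal J\bar\psi_s-\tilde I_s,\qquad
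\dot{\tilde\psi}_r=-R_r\tilde I_r,\qquad
\dot{\tilde p}=\tilde\tau-d\tilde\omega-\tilde T,
$$

where

$$
\tilde T=\tilde I_s^\top\mathcal J\tilde\psi_s+\tilde I_s^\top\mathcal J\bar\psi_s+\bar\omega\,\bar\psi_s^\top\tilde\psi_s .
$$

The shifted Hamiltonian $\mathcal H=H(x)-H(\bar x)-\tilde x^\top\nabla H(\bar x)$ has gradient $(\tilde I_s,\tilde I_r,\tilde\omega)$. Hence, for every $\beta\in\mathbb R$,

$$
\begin{aligned}
\tilde\tau\tilde\omega-\frac{\mathrm d}{\mathrm dt}\Big(\mathcal H+\frac\beta2\|\tilde\psi_s\|^2\Big)
={}&\tilde I_r^\top R_r\tilde I_r+d\tilde\omega^2+\|\tilde I_s\|^2\\
&+\tilde I_s^\top(\beta-\bar\omega\mathcal J)\tilde\psi_s
+\tilde\omega\,\tilde\psi_s^\top(\bar\omega-\beta\mathcal J)\bar\psi_s .
\end{aligned}\tag{5}
$$

The gradient of a convex function is monotone, so Assumption 1 yields

$$
-\frac{\mathrm d}{\mathrm dt}\,\frac12\tilde\psi_r^\top R_r^{-1}\tilde\psi_r
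=\tilde\psi_r^\top\tilde I_r
\ge\frac1\theta\|\tilde\psi_s\|^2-\tilde I_s^\top\tilde\psi_s. \tag{6}
$$

Choose

$$
\mathcal V=\mathcal H+\frac\beta2\|\tilde\psi_s\|^2+\frac\kappa2\tilde\psi_r^\top R_r^{-1}\tilde\psi_r,
\qquad \beta=\frac{\theta\bar\omega^2}2,\qquad\kappa=\beta+\frac2\theta .
$$

Assumption 1 gives $\mathcal H\ge\|\tilde\psi_s\|^2/(2\theta)+\tilde p^2/(2m)$. Therefore $\mathcal V$ is positive definite about $\bar x$ and radially unbounded.

The invertible matrix $Z=\theta^{-1}+\frac12\bar\omega\mathcal J$ satisfies

$$
\beta-\kappa-\bar\omega\mathcal J=-2Z,\qquad
\kappa/\theta=2Z^\top Z,\qquad
\bar\omega-\beta\mathcal J=\theta\bar\omega Z^\top .
$$

Adding $\kappa$ times (6) to (5) and completing squares, we obtain

$$
\tilde\tau\tilde\omega-\dot{\mathcal V}\ge
\tilde I_r^\top R_r\tilde I_r+\|\tilde I_s-Z\tilde\psi_s\|^2
+\Big\|Z\tilde\psi_s+\frac{\theta\bar\omega}2\tilde\omega\,\bar\psi_s\Big\|^2
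+\Big(d-\frac{\theta^2P}4\Big)\tilde\omega^2 .
$$

This proves the first claim.

If (4) is strict, the right-hand side vanishes only when $\tilde\omega$, $\tilde\psi_s$, $\tilde I_s$ and $\tilde I_r$ all vanish. By strict convexity this means $x=\bar x$. So $\mathcal V$ is a strict Lyapunov function for $\tau=\bar\tau$. ∎

**Remark 4.** Consider the PI controller $\tau=\eta-K_P\tilde\omega$, $\dot\eta=-K_I\tilde\omega$. If $4(d+K_P)>\theta^2P$, the closed loop is GAS for every $K_I>0$. This follows from LaSalle's principle applied to $\mathcal V+(\eta-\bar\tau)^2/(2K_I)$. No feedback to the field winding is needed.

### 3.2. Optimality of the threshold

From now on $N=1$, $R_s=r$, $\psi_s=(\psi_d,\psi_q)$ and $I_s=(I_d,I_q)$. In proofs we use *normalized units*: time is measured in units of $\theta$, and currents and torques are multiplied by $\theta r$. This preserves the form of (2), makes $r=\theta=1$, replaces $(\bar\omega,d)$ by $(\theta\bar\omega,rd)$, and leaves $d/(\theta^2P)$ unchanged.

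The *secant slope* of a smooth torque-speed curve $T(\omega)$ is

$$
\Delta(\omega)=\frac{T(\omega)-T(\bar\omega)}{\omega-\bar\omega},\qquad\Delta(\bar\omega)=T'(\bar\omega).
$$

The first lemma is the usual steady-state obstruction; compare [3].

**Lemma 5.** *Suppose that, for $v=\bar v$, the system has a smooth curve of steady states through $\bar x$, parametrized by the speed $\omega\in\mathbb R$, with torque $T(\omega)$. If $d+\Delta(\omega_*)<0$ for some $\omega_*$, then it is not shifted passive at the shaft, and the input $(\bar v,\bar\tau)$ has a second equilibrium.*

**Proof.** By continuity we may take $\omega_*\ne\bar\omega$. At the steady state of speed $\omega_*$, every storage function has zero derivative, while the supply is $(\omega_*-\bar\omega)^2(d+\Delta(\omega_*))<0$.

Next, $\omega T(\omega)\ge0$ by (3). Thus $d\omega+T(\omega)-\bar\tau$ has the sign of $\omega-\bar\omega$ for large $|\omega|$. It has the opposite sign at $\omega_*$, so it has a zero other than $\bar\omega$. ∎

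The second lemma computes the torque when the flux on one stator axis is nearly pinned.

**Lemma 6.** *Let $\bar\omega=\xi>0$, $b\ge1$, $\rho\ne0$, and*

$$
\bar\psi_s=\rho\,(b/\xi,\,1),\qquad\bar I_s=\xi\mathcal J\bar\psi_s=\rho\,(-\xi,\,b). \tag{7}
$$

*For each $\sigma>0$ and $\omega\in\mathbb R$, the equations*

$$
I_s=\omega\mathcal J\psi_s,\qquad\tilde\psi_s=\operatorname{diag}(1,\sigma)\,\tilde I_s \tag{8}
$$

*have a unique solution. The secant slope $\Delta_\sigma(\omega)$ of its torque $T_\sigma(\omega)=\omega\|\psi_s\|^2$ extends continuously to $\sigma=0$, with*

$$
\Delta_0(\omega)=\rho^2\Big(\omega-\frac\xi2-\frac b\xi\Big)^2-\frac{\rho^2}4\,(\xi^2+4b-4). \tag{9}
$$

**Proof.** Solving (8) gives

$$
\tilde\psi_s=\frac{\tilde\omega}{1+\sigma\omega^2}
\begin{bmatrix}1&-\sigma\omega\\ \sigma\omega&\sigma\end{bmatrix}\mathcal J\bar\psi_s,
$$

which is smooth for $\sigma\ge0$. At $\sigma=0$ we have $\psi_q=\rho$ and $\psi_d=\bar\psi_d-\rho\tilde\omega$. Therefore

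$$
\Delta_0=\psi_d^2+\rho^2-\xi\rho(\psi_d+\bar\psi_d).
$$

Completing the square in $\psi_d$ gives (9). ∎

**Proposition 7.** *Let $\theta,P,\bar\omega>0$ and $0<4d<\theta^2P$. There is a system (2) with quadratic Hamiltonian, satisfying Assumption 1 with this $\theta$, that has a steady state of speed $\bar\omega$ and power $P$ which is neither shifted passive at the shaft nor GAS.*

**Proof.** In normalized units, take (7) with $b=2$ and $\rho^2(\xi^2+4)=P$. By (9), $\min\Delta_0=-P/4<-d$. So there are $\sigma\in(0,1)$ and $\omega_*$ with $d+\Delta_\sigma(\omega_*)<0$.

Use one rotor winding with $R_r=\bar v=1$, and let $W=\frac12\psi^\top L^{-1}\psi$ with

$$
L=\begin{bmatrix}L_s&\mu\\ \mu^\top&L_f\end{bmatrix},\qquad
L_s=\operatorname{diag}(1,\sigma),\qquad\mu=\bar\psi_s-L_s\bar I_s .
$$

Take $L_f$ large enough that $L>0$. Assumption 1 holds because $L_s\le1$. Every steady state has $I_r=1$, so the steady states are given by (8). Lemma 5 applies. ∎

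The field winding of this example need not lie along a magnetic axis of the rotor. In a conventional machine, a damper winding can reproduce the same torque curve for a long time, as we show next.

## 4. Application to the Sixth-Order Model

The model of [1, Section 5.1] has $\psi_r=(\psi_f,\psi_{kd},\psi_{kq})$, $R_r=\operatorname{diag}(R_f,R_{kd},R_{kq})$ and $v=(V_f,0,0)$. Its magnetic energy is $W=\frac12\psi^\top L^{-1}\psi$, where $L>0$ is given by

$$
\begin{bmatrix}\psi_d\\ \psi_f\\ \psi_{kd}\end{bmatrix}
=\begin{bmatrix}L_d&M_f&M_d\\M_f&L_f&M_r\\M_d&M_r&L_{kd}\end{bmatrix}
\begin{bmatrix}I_d\\I_f\\I_{kd}\end{bmatrix},\qquad
\begin{bmatrix}\psi_q\\ \psi_{kq}\end{bmatrix}
=\begin{bmatrix}L_q&M_q\\M_q&L_{kq}\end{bmatrix}
\begin{bmatrix}I_q\\I_{kq}\end{bmatrix}. \tag{10}
$$

Our $M_f$ is $kL_{afd}$ in [1]. We assume that $L_d\ge L_q$, that $\Phi:=M_f\bar V_f/R_f\ne0$ and, unless stated otherwise, that $\bar\omega>0$.

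For each speed $\omega$ there is exactly one steady state with $V_f=\bar V_f$. Its damper currents vanish, and its stator current and torque are

$$
I_s=\frac{\Phi\omega\,(-\omega L_q,\ r)}{r^2+\omega^2L_dL_q},\qquad
T_{ss}(\omega)=\frac{\Phi^2r\omega\,(r^2+\omega^2L_q^2)}{(r^2+\omega^2L_dL_q)^2}. \tag{11}
$$

We call $(r,L_d,L_q,\Phi,\bar\omega)$ the *steady-state data*. A *rotor* is a choice of $m$, $R_r$ and the remaining entries of $L>0$, with $M_f\ne0$ and with $\bar V_f$ adjusted to give $\Phi$.

Put $b=L_d/L_q$ and $\xi=\bar\omega L_d/r$, and define

$$
d_0=\frac{L_d^2\|\bar I_s\|^2}{4r},\qquad
d_1=d_0-\frac{(L_d-2L_q)^2\bar I_q^2}{4r},\qquad
d_2=\frac{d_0}{1+\xi^2/4}.
$$

Assumption 1 holds with $\theta=L_d/r$. By Proposition 3, for every rotor, $d\ge d_0$ gives shifted passivity at the shaft and $d>d_0$ gives GAS.

In normalized units $r=L_d=1$, the steady state has the form (7), and

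$$
\rho=\frac{\Phi\xi}{b+\xi^2},\qquad4d_0=\rho^2(\xi^2+b^2),\qquad4d_1=\rho^2(\xi^2+4b-4). \tag{12}
$$

### 4.1. Passivity at both ports

The property certified in [1] is $\dot{\mathcal V}\le\tilde V_f\tilde I_f+\tilde\tau\tilde\omega$, with both inputs free. For this property, (1) can be relaxed by at most the factor $1+\xi^2/4$.

**Proposition 8.** *If some $C^1$ function satisfies $\dot{\mathcal V}\le\tilde V_f\tilde I_f+\tilde\tau\tilde\omega$ for all $(x,V_f,\tau)$, then, whatever the value of $d$,*

$$
\bar\omega^2M_f^2\le4rR_f\,(1+\xi^2/4).
$$

**Proof.** Consider the steady state with speed $\omega=\bar\omega/2$ and field current $i$. Its torque is given by (11) with $M_fi$ in place of $\Phi$. The Cauchy–Schwarz inequality gives

$$
(r^2+\omega^2L_dL_q)^2\le(r^2+\omega^2L_d^2)(r^2+\omega^2L_q^2),
$$

so $T\ge M_f^2i^2r\omega/(r^2+\omega^2L_d^2)$. The supply at a steady state must be nonnegative, and here $\tilde\omega=-\omega$. Hence

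$$
0\le R_f(i-\bar I_f)^2+d\omega^2+\omega\bar T-\frac{M_f^2r\omega^2}{r^2+\omega^2L_d^2}\,i^2 .
$$

Divide by $i^2$ and let $i\to\infty$. ∎

This argument uses large field currents, so it is specific to the unsaturated model. In the rest of the paper $V_f=\bar V_f$.

### 4.2. A lower bound for every rotor

**Proposition 9.** *Let $1\le b\le2$ and $0<d<d_2$. Then, for every rotor, the generator is not shifted passive at the shaft and $\bar x$ is not GAS.*

**Proof.** Use normalized units and put $s=\xi^2$. From (11),

$$
T_{ss}(\xi)-T_{ss}(2/\xi)
=\Phi^2\xi\left[\frac{s+b^2}{(s+b)^2}-\frac{2(b^2s+4)}{(bs+4)^2}\right]
=\frac{\Phi^2\xi\,(2-s)\,E}{(s+b)^2(bs+4)^2},
$$

where $E=b^2s^2+(8-8b+2b^2+4b^3-b^4)s+4b^2$. Expansion shows that

$$
(s+4)E-(s+b^2)(bs+4)^2=2s(s+2)(b-1)^2(4-b^2)\ge0 .
$$

Since $2/\xi-\xi=(2-s)/\xi$, the secant slope of $T_{ss}$ satisfies

$$
-\Delta(2/\xi)=\frac{\Phi^2sE}{(s+b)^2(bs+4)^2}\ge\frac{\Phi^2s(s+b^2)}{(s+b)^2(s+4)}=d_2 .
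$$

The case $s=2$ follows by continuity. Lemma 5 applies. ∎

In particular, for $1\le b\le2$, the condition $d>d_0$ is asymptotically exact for each individual machine as $\xi\to0$.

### 4.3. The worst rotor

**Proposition 10.** *Fix the steady-state data, with $b\ge1$.*

1. *If $0<d<d_1$, there is a rotor for which the generator is not shifted passive at the shaft. The inertia and the $d$-axis windings of this rotor may be prescribed.*
2. *Suppose that $\xi^2\ge5|b-2|$. For every rotor, the generator is shifted passive at the shaft if $d\ge d_1$, and $\bar x$ is GAS if $d>d_1$.*

**Proof.** We use normalized units throughout.

*Statement 1.* We construct a motion that starts at $\bar x$, returns to it asymptotically, and has negative total supply.

By (9) and (12), $\min\Delta_0=-d_1$. Choose $\omega_*\ne\xi$ and $\sigma\in(0,L_q)$ with $d+\Delta_\sigma(\omega_*)<0$. Then choose the $q$-axis damper so that

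$$
L_q-M_q^2/L_{kq}=\sigma. \tag{13}
$$

Only $R_{kq}$ remains free, and $\bar x$ does not depend on it.

Any smooth speed profile starting at $\xi$ is produced from $\bar x$ by the input $\tau=m\dot\omega+d\omega+T$. The fluxes then obey

$$
\dot{\tilde\psi}=A(\omega)\tilde\psi+\tilde\omega\,\mathcal J_e\bar\psi,\qquad
A(\omega)=\omega\mathcal J_e-R_eL^{-1}, \tag{14}
$$

where $\mathcal J_e=\operatorname{diag}(\mathcal J,0,0,0)$ and $R_e=\operatorname{diag}(1,1,R_f,R_{kd},R_{kq})$. For $R_{kq}>0$ and all $\omega$,

$$
R_e^{-1}A(\omega)+A(\omega)^\top R_e^{-1}=-2L^{-1}<0. \tag{15}
$$

Consider first the limiting case $R_{kq}=0$. The hyperplane $\tilde\psi_{kq}=0$ is then invariant. On it, (14) and (15) hold with the last row and column of $A$, $\mathcal J_e$, $R_e$ and $L^{-1}$ deleted. Consequently, the fluxes starting from $\bar\psi$ are bounded in terms of $\sup|\tilde\omega|$, and they converge exponentially when the speed is constant.

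At the limit point, $\tilde I_f=\tilde I_{kd}=0$, so $\tilde\psi_d=\tilde I_d$. Also $\tilde\psi_{kq}=0$, so $\tilde\psi_q=\sigma\tilde I_q$ by (13). The limit therefore solves (8), and its torque is $T_\sigma(\omega)$.

Start at $\bar x$. Bring the speed to $\omega_*$ along a fixed smooth ramp, hold it for a time $t_1$, return it to $\xi$ along a second fixed ramp, and keep it there. The term $m\dot\omega\tilde\omega$ integrates to zero, so

$$
\int_0^\infty\tilde\tau\tilde\omega\,\mathrm dt
=\int_0^\infty(d\tilde\omega^2+\tilde T\tilde\omega)\,\mathrm dt
=t_1(\omega_*-\xi)^2\big(d+\Delta_\sigma(\omega_*)\big)+O(1)
$$

as $t_1\to\infty$. Fix $t_1$ so that this is negative.

The integrand is supported on a fixed bounded interval. By continuous dependence on parameters, the integral stays negative for the same speed profile and all small $R_{kq}>0$. For such $R_{kq}$, (15) shows that $x(t)\to\bar x$ once the speed is back at $\xi$. A storage function would then give

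$$
0=\lim_{t\to\infty}\mathcal V(x(t))-\mathcal V(\bar x)\le\int_0^\infty\tilde\tau\tilde\omega\,\mathrm dt<0,
$$

a contradiction.

*Statement 2.* We weight the two rotor axes differently. Put

$$
\beta=\frac{\xi^2}2+b-2,\qquad k=\frac{2b\beta}{\xi^2},\qquad
h=\xi^2+4b-4,\qquad g=\xi(2-k).
$$

The hypotheses give $\beta>0$, $\ 3b/5\le k\le7b/5$ and $h\ge\xi^2$. Define the positive definite quadratic function

$$
\mathcal V=\mathcal H+\frac\beta2\|\tilde\psi_s\|^2
+\frac{\beta+2}2\Big(\frac{\tilde\psi_f^2}{R_f}+\frac{\tilde\psi_{kd}^2}{R_{kd}}\Big)
+\frac{\beta+k}2\,\frac{\tilde\psi_{kq}^2}{R_{kq}} .
$$

Every matrix $X>0$ satisfies $z^\top X^{-1}z\ge z_1^2/X_{11}$. Applied to the two blocks in (10), this gives

$$
\tilde\psi_f\tilde I_f+\tilde\psi_{kd}\tilde I_{kd}\ge\tilde\psi_d^2-\tilde\psi_d\tilde I_d,\qquad
\tilde\psi_{kq}\tilde I_{kq}\ge b\tilde\psi_q^2-\tilde\psi_q\tilde I_q .
$$

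By (7), $(\xi-\beta\mathcal J)\bar\psi_s=\frac\rho2(h,g)$. With $K=\begin{bmatrix}2&-\xi\\ \xi&k\end{bmatrix}$, the identity (5) therefore yields

$$
\begin{aligned}
\tilde\tau\tilde\omega-\dot{\mathcal V}-\tilde I_r^\top R_r\tilde I_r
\ge{}&d\tilde\omega^2+\|\tilde I_s\|^2-\tilde I_s^\top K\tilde\psi_s+(\beta+2)\tilde\psi_d^2\\
&+b(\beta+k)\tilde\psi_q^2+\frac\rho2\tilde\omega\,(h\tilde\psi_d+g\tilde\psi_q)\\
={}&\Big\|\tilde I_s-\frac12K\tilde\psi_s\Big\|^2
+\frac{(h\tilde\psi_d+g\tilde\psi_q+h\rho\tilde\omega)^2}{4h}
+\frac\nu4\tilde\psi_q^2+(d-d_1)\tilde\omega^2,
\end{aligned}
$$

where

$$
\nu=(2k-1)\xi^2+4bk-k^2-\frac{g^2}h\ \ge\ 4bk-k^2-(2-k)^2 .
$$

If $k\le2$, the last expression is at least $4-2(2-k)^2$, which is positive because $k\ge3/5$. If $k>2$, it is at least $2k(2b-k)>0$. Thus $\nu>0$, and both claims follow as in Proposition 3. ∎

**Corollary 11.** *Fix $r$, $\Phi$, $L_d$ and $L_q$, with $L_d/2\le L_q\le L_d$.*

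1. *At any speed $\bar\omega>0$, if $0<d<\frac23d_0$, then shifted passivity at the shaft fails for some rotor.*
2. *The generator is shifted passive at the shaft for every rotor and every speed $\bar\omega\in\mathbb R$ if and only if $4rd\ge\Phi^2$. In that case every constant torque yields a GAS equilibrium.*

**Proof.** By (12),

$$
\frac{d_1}{d_0}=1-\frac{(2-b)^2}{\xi^2+b^2}\ge\frac{\xi^2}{1+\xi^2},\qquad
\frac{d_2}{d_0}=\frac4{4+\xi^2}.
$$

The first ratio is at least $2/3$ if $\xi^2\ge2$, and the second if $\xi^2\le2$. Propositions 9 and 10 give the first statement.

For the second, use normalized units. Since $b^2\le2b$, at every real speed

$$
4d_0=\Phi^2\,\frac{\xi^2(\xi^2+b^2)}{(\xi^2+b)^2}<\Phi^2 .
$$

Proposition 3 gives sufficiency and GAS. Every torque has an equilibrium because $d\omega+T_{ss}(\omega)$ maps onto $\mathbb R$. Necessity follows from Proposition 10, since $4d_1\to\Phi^2$ as $\xi\to\infty$. ∎

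For a round rotor, $L_d=L_q$, (11) gives $\min T_{ss}'=-\Phi^2/(8r)$. The worst rotor thus needs exactly twice the damping that makes the steady-state relation monotone.

## 5. Case Studies

### 5.1. A turbogenerator at rated load

Take the unsaturated per-unit values $L_d=1.81$, $L_q=1.76$, $M_f=1.66$ and $R_f=0.0006$ of the 555 MVA machine in [13], and let $r=1$.

By (1), the test of [1] fails for every $d$ once $\bar\omega$ exceeds $2\sqrt{rR_f}/M_f\approx0.02951$. By Proposition 8, no storage function for both ports exists once $\bar\omega$ exceeds approximately $0.02952$. The two limits differ by less than $0.04\%$.

Now take rated speed and current, $\bar\omega=\|\bar I_s\|=1$, with constant field voltage. Then $d_0\approx0.819$, $d_1\approx0.641$ and $d_2\approx0.450$, and we obtain the following.

| Damping | Conclusion |
|---|---|
| $d\ge0.82$ | Shifted passive at the shaft and GAS, for every rotor |
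| $d\le0.64$ | Not shifted passive at the shaft, for some rotor |
| $d\le0.45$ | Neither shifted passive at the shaft nor GAS, for every rotor |

For comparison, an instantaneous 5% speed droop contributes $d=20$.

### 5.2. Self-excited oscillations with a unique equilibrium

Hunting caused by armature resistance is classical for machines tied to a grid [15]. The next result shows that a generator can also oscillate against a plain resistor. It shows as well that the constant $4$ in (4) is optimal for the sixth-order model even for local stability.

**Proposition 12.** *Let $L_d=2L_q$, $\bar\omega L_d=2r$ and $\frac34d_0\le d<d_0$. For any inertia and any $d$-axis windings, there is a $q$-axis damper with $R_{kq}>0$ such that:*

1. *For every constant torque, the equilibrium is unique and all trajectories are bounded in forward time.*
2. *For $\tau=\bar\tau$, the equilibrium is unstable, and almost every trajectory fails to converge.*

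**Proof.** In normalized units $b=\xi=2$, $\Phi=3\rho$ and $d_0=d_1=2\rho^2$. Writing $s=\omega^2$, we find from (11) that

$$
d+T_{ss}'(\omega)\ge\frac{3\rho^2}2+9\rho^2\,\frac{8-6s-s^2}{(s+2)^3}
=\frac{3\rho^2}2\,\frac{s^3-24s+56}{(s+2)^3}>0 .
$$

Indeed, the minimum of the cubic on $s\ge0$ is $56-32\sqrt2>0$. So the equilibrium is unique for every torque. Trajectories are bounded because $\dot H$ is a negative definite quadratic form plus a linear function.

By (9), $\Delta_0(\xi)=-d_0$. Choose $\sigma\in(0,L_q)$ with $d+T_\sigma'(\xi)<0$, and impose (13). For $R_{kq}=0$, the linearization on the invariant hyperplane $\tilde\psi_{kq}=0$ has the form

$$
\dot z=A_0z+f\tilde\omega,\qquad m\dot{\tilde\omega}=-c^\top z-d\tilde\omega .
$$

As shown in the proof of Proposition 10, $A_0$ is Hurwitz and the torque at constant speed settles to $T_\sigma(\omega)$. Hence $-c^\top A_0^{-1}f=T_\sigma'(\xi)$.

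The function

$$
\chi(\lambda)=m\lambda+d+c^\top(\lambda-A_0)^{-1}f
$$

is continuous on $[0,\infty)$, negative at $0$, and positive for large $\lambda$. It therefore has a positive zero, which is an eigenvalue of the full Jacobian. An eigenvalue with positive real part persists for all small $R_{kq}>0$, so $\bar x$ is unstable.

By the center-stable manifold theorem [14, Theorem III.7], the forward orbits that remain in a small neighborhood of $\bar x$ lie in a $C^1$ submanifold of positive codimension. The initial states attracted to $\bar x$ lie in countably many preimages of this submanifold under the flow, so they form a null set. No other trajectory converges, since there is no other equilibrium. ∎

## 6. Conclusion

The two conclusions of the generator test in [1] differ greatly in how far they can be improved. For passivity at both ports, the limit (1) is necessary up to the factor $1+\xi^2/4$. For shaft passivity and global stability under constant field voltage, the test can be replaced by $4d>\theta^2P$, which involves neither the rotor resistances nor the inertia.

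This threshold is optimal over all machines satisfying Assumption 1. In the sixth-order model it is the exact shaft passivity threshold of the worst rotor at every positive speed when $L_d=2L_q$. At one such operating point it is also the exact worst-rotor threshold for local stability.

Two questions remain open for the sixth-order model. We have not found the exact worst-rotor passivity threshold when $\xi^2<5|b-2|$. We have also not found the worst-rotor threshold for global stability at general operating points, which may be lower than the one for passivity.
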